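\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\Mt}{\mathcal{M}_t}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\stackrel{\bbP}{\rightarrow}}

\begin{document}

\title[The cube-root barrier under misspecification]{The Cube-Root Barrier for the Most Probable Decomposable Graph Under Model Misspecification}
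\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62F15. Secondary: 62H22}
\keywords{Decomposable graph, hyper-inverse Wishart, lower bound, minimal triangulation, posterior mode}

\begin{abstract}
Bayesian structure learning for Gaussian graphical models is often confined to decomposable graphs. Niu, Pati and Mallick gave conditions under which the hyper-inverse Wishart posterior, and its mode, select minimal triangulations of a non-decomposable true graph. Their conditions include $p=O(n^\alpha)$ with $\alpha<1/3$, and they conjectured that strong consistency cannot be extended to faster growth. We prove that for the posterior mode the exponent $1/3$ is exact when no sparsity or eigenvalue condition is imposed. Suppose that the nonzero partial correlations are at least $\rho\le1/5$ in modulus. A suitable Bernoulli graph prior makes the mode a minimal triangulation once $n\rho^2\ge Cp^3$. If $n\rho^2\le cp^3$, then for every graph prior that depends only on the number of edges there is a true distribution under which the mode fails with probability tending to one. For decomposable true graphs the threshold is only $p^2\log p$. The cubic threshold also governs the posterior raised to any fixed power greater than one. Our main example is dense and very ill-conditioned. For a range of priors and sample sizes, its ordinary posterior concentrates on the minimal triangulations although the mode is not one of them. We do not determine the threshold for the ordinary posterior mass under misspecification.
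\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model encodes conditional independence among $p$ variables by the zeros of the precision matrix \cite{lauritzen}. When the graph is decomposable, the hyper-inverse Wishart (HIW) prior \cite{dawid} gives the marginal likelihood in closed form. For this reason many Bayesian procedures search only among decomposable graphs \cite{jones,carvalho}, and a common summary of the search is the graph of highest posterior probability. The true graph need not be decomposable. The natural targets are then its minimal triangulations, which keep every true edge and contain no dispensable false edge.

Fitch, Jones and Massam \cite{fitch} identified these targets for fixed $p$. Niu, Pati and Mallick \cite{niu} allowed $p$ to grow with the sample size $n$, under the HIW $g$-prior. Their assumptions concern partial correlations and leave the eigenvalues unrestricted. With $p\precsim n^\alpha$ and smallest nonzero partial correlation of order $n^{-\lambda}$, their results for the posterior mass and the posterior mode \cite[Theorem 5.2(3), Corollary 5.1]{niu} require
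\begin{equation}\label{eq:npm}
\alpha<\frac13,\qquad \lambda<\frac{1-3\alpha}{2},
\end{equation}
together with $\lambda<\alpha$, a bound on the number of true edges, and a suitable prior edge probability. They prove no lower bound, but conjecture that the growth rate of $p$ cannot be relaxed for strong selection consistency with this prior.

Larger dimensions have been reached in sparse, correctly specified models. Foygel and Drton \cite{foygel} treat the extended BIC over decomposable graphs. Cao, Khare and Ghosh \cite{cao} treat directed acyclic graphs. Lee and Cao \cite{leecao} allow $p\gg n$ for decomposable graphs with few edges. These results concern a single target graph. Under misspecification there can be exponentially many targets, and we know of no earlier lower bound that measures the cost of this multiplicity.

In this article we show that \eqref{eq:npm} describes the exact boundary for the posterior mode. We work over all precision matrices whose nonzero partial correlations have modulus between $\rho$ and $4/5$, and allow any graph prior that is a function of the number of edges. For the best such prior, the requirement for a uniformly consistent mode is
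\[
n\rho^2\asymp p^2\log p\quad\text{for decomposable truths},\qquad
n\rho^2\asymp p^3\quad\text{for non-decomposable truths}.
\]
Both thresholds are sharp up to constant factors. The main contribution is the cubic lower bound. It also holds for the posterior raised to any fixed power $\beta>1$, and for maximum likelihood over decomposable graphs with any penalty on the number of edges. It does not cover the posterior mass at $\beta=1$, which is the literal subject of the conjecture in \cite{niu}. In fact, for suitable priors our example has a consistent posterior and an inconsistent mode.

The cubic rate has a simple source. The evidence for a false edge is a sample partial correlation, and a union bound over its $2^{p-2}$ possible conditioning sets suggests a penalty of order $p$ per edge. A dense graph must then pay a total of order $p^3$. In the well-specified case this union bound is wasteful. We show that under misspecification it is attained. The construction has three ingredients: a) \emph{forced edges}, which let a nearly singular distribution sit inside a model with strong partial correlations; b) \emph{tied triangulations}, that is, factorially many triangulations of least size with almost the same posterior probability; and c) a \emph{steerable false edge}, whose log-likelihood gain can be made of order $p$ by choosing among the ties. The combinatorial part uses Yannakakis' link between fill-in and vertex orderings \cite{yannakakis}. The use of noisy sums to create many strong edges follows an example of Jog and Loh \cite{jog}.

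Notation is collected in \S\ref{sec:prelim}, and \S\ref{sec:model} describes the model. The well-specified benchmark is in \S\ref{sec:well}, the main results are in \S\ref{sec:mis}, and their scope is discussed in \S\ref{sec:disc}. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Partial correlations}
The data matrix $\Y$ is $n\times p$, with independent $\mathrm N_p(0,\Omega^{-1})$ rows. For $S\subset V=\{1,\dots,p\}$, let $\Y_S$ be the submatrix with columns in $S$. The true graph $G_t$ joins $x$ and $y$ when $\Omega_{xy}\neq0$. The partial correlation of $x$ and $y$ given all other variables is $-\Omega_{xy}/\sqrt{\Omega_{xx}\Omega_{yy}}$.

\begin{definition}{\normalfont(Parameter class).}
$\cP(p,\rho)$ is the set of positive definite $p\times p$ matrices $\Omega$ such that
\[
\rho\le\frac{|\Omega_{xy}|}{\sqrt{\Omega_{xx}\Omega_{yy}}}\le\frac45\qquad\text{for every edge $xy$ of $G_t$.}
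\]
\end{definition}

The limit $4/5$ is not used in our positive results. It shows that our examples do not rely on partial correlations near one.

The mean is known, so we do not center the data. The sample partial correlation $\hat\rho_{xy\mid S}$ is the cosine of the angle between the residuals of $\Y_x$ and $\Y_y$ after regression on $\Y_S$. Write $\mathrm{RSS}(x\mid S)$ for the squared length of the first residual, and put
\[
\Lambda(x,y\mid S)=-\frac n2\log\big(1-\hat\rho^2_{xy\mid S}\big)
=\frac n2\log\frac{\mathrm{RSS}(x\mid S)}{\mathrm{RSS}(x\mid S\cup\{y\})}.
\]
The triple $(x,y,S)$ is \emph{null} if $x$ and $y$ are conditionally independent given $S$.

\subsection{Decomposable graphs and triangulations}
We write $|G|$ for the number of edges of $G$, and $G_c$ for the complete graph. A graph is \emph{decomposable} if it has no chordless cycle of length four or more. Equivalently, it has a \emph{perfect numbering}, in which the set $\mathrm{pa}(v)$ of earlier neighbors of each vertex $v$ is complete. Two nested decomposable graphs are joined by a chain of decomposable graphs, each with one more edge than the last \cite[Lemma 2.21]{lauritzen}.

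A \emph{triangulation} of $G_t$ is a decomposable graph containing $G_t$. It is \emph{minimal} if no proper subgraph is a triangulation. The set of minimal triangulations is $\Mt$. If $G_t$ is decomposable, then $\Mt=\{G_t\}$.

Suppose that $G$ and $G+xy$ are decomposable, and let $S$ be the set of common neighbors of $x$ and $y$. Then $S\cup\{x,y\}$ is complete in $G+xy$. Also, $S$ separates $x$ from $y$ in $G$, since a shortest path avoiding $S$ would close a chordless cycle in $G+xy$. Hence $(x,y,S)$ is null whenever $G\supset G_t$.

\subsection{Miscellaneous}
Limits are taken as $n\to\infty$. The quantities $p$, $\rho$ and $\Omega$, and the graph prior, may all depend on $n$. ``With high probability'' means with probability tending to one. The indicator vector of a set $C$ is $\one_C$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

\section{Bayesian model and the price of an edge}\label{sec:model}

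Given a decomposable graph $G$, the covariance matrix receives the prior $\mathrm{HIW}_G(b,g\Y^T\Y)$ with fixed $b>2$ and $g=1/n$, as in \cite{carvalho,niu}. The graph receives a \emph{size prior} on the decomposable graphs,
\[
\pi(G)\propto w(|G|),
\]
where $w$ is any positive function. This includes the uniform and beta-binomial priors. It also includes the Bernoulli prior of \cite{niu}, for which $w(m)=\{q/(1-q)\}^m$.

Let $\varphi(z)=\log\Gamma\big(\frac{z+1}2\big)-\log\Gamma\big(\frac z2\big)$. Suppose that $G$ and $G+xy$ are decomposable, and let $S$ be the set of common neighbors of $x$ and $y$. The one-edge Bayes factor computed in \cite[proof of Lemma C.1]{niu} gives
\begin{equation}\label{eq:local}
\log\frac{\pi(G+xy\mid\Y)}{\pi(G\mid\Y)}=\Lambda(x,y\mid S)-\kappa(|S|)-\tau_{|G|},
\end{equation}
where
\begin{align*}
\tau_m&=\log\frac{w(m)}{w(m+1)}+\log(n+1)+\varphi(b)-\varphi(b+n),\\
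\kappa(j)&=\varphi(b+j)-\varphi(b)-\varphi(b+n+j)+\varphi(b+n).
\end{align*}
We call $\tau_m$ the \emph{price} of an edge at size $m$. Every real sequence of prices arises from some size prior. The Bernoulli prior has the constant price
\[
\tau=\log\{(1-q)/q\}+\tfrac12\log n+O(1).
\]

The function $\varphi$ is increasing and concave. Watson's inequality \cite{watson} states that
\begin{equation}\label{eq:watson}
\tfrac12\big(z-\tfrac12\big)<e^{2\varphi(z)}<\tfrac12z,\qquad z\ge1.
\end{equation}
It follows that
\begin{equation}\label{eq:kappa}
\kappa(0)=0,\qquad 0\le\kappa(j')-\kappa(j)\le\frac12\log\frac{2(1+j')}{1+j}\quad\text{for } j\le j'.
\end{equation}

Building $G$ one edge at a time along a perfect numbering gives
\begin{equation}\label{eq:score}
\log\pi(G\mid\Y)=\mathrm{const}+L(G)-K(G)-\sum_{m<|G|}\tau_m,
\end{equation}
where
\begin{equation}\label{eq:LK}
L(G)=\frac n2\sum_{v}\log\frac{\mathrm{RSS}(v\mid\emptyset)}{\mathrm{RSS}(v\mid\mathrm{pa}(v))},\qquad
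K(G)=\sum_v\sum_{j<|\mathrm{pa}(v)|}\kappa(j).
\end{equation}
Here $L(G)$ is the maximized log-likelihood ratio against the empty graph. In the step \eqref{eq:local}, $L$ increases by $\Lambda(x,y\mid S)$ and $K$ increases by $\kappa(|S|)$.

We write $\hat G$ for the posterior mode, with ties broken arbitrarily. For $\beta\ge1$, the \emph{powered posterior} is the distribution $\pi_\beta(G\mid\Y)\propto\pi(G\mid\Y)^\beta$. It is the ordinary posterior at $\beta=1$, and it concentrates on the modes as $\beta\to\infty$.

\section{The threshold in the well-specified case}\label{sec:well}

The following assumptions hold for the rest of the paper.

\begin{assumption}{\normalfont(Dimension).}
$p\to\infty$ and $n\ge2p$.
\end{assumption}

\begin{assumption}{\normalfont(Edge strength).}
$0<\rho\le1/5$.
\end{assumption}

\begin{assumption}{\normalfont(Graph prior).}
$\pi$ is a size prior that does not depend on the data.
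\end{assumption}

Our first result is a benchmark against which the effect of misspecification can be measured.

\begin{theorem}\label{th:well}{\normalfont(Sharp threshold for decomposable graphs).}
\begin{enumerate}
\item Suppose that $20\log p\le\tau_m\le\bar\tau$ for all $m$, and that $n\rho^2\ge1000p^2\bar\tau$. Then $\pi(G_t\mid\Y)\toP1$ for every sequence $\Omega\in\cP(p,\rho)$ with decomposable graphs.
\item There is an absolute constant $c>0$ with the following property. If $n\rho^2\le cp^2\log p$, then for every sequence of size priors there is a sequence $\Omega\in\cP(p,\rho)$ with decomposable graphs such that $\pi(G_t\mid\Y)\toP0$ and $\bbP(\hat G=G_t)\to0$.
\end{enumerate}
\end{theorem}

For fixed $\rho$, both the posterior and its mode can thus handle $p$ up to the order $(n/\log n)^{1/2}$.

\section{The threshold under model misspecification}\label{sec:mis}

\subsection{Matching upper and lower bounds}
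The sufficient condition follows the localization argument of \cite{niu}, with tighter estimates. It places no restriction on the number of true edges.

\begin{theorem}\label{th:upper}{\normalfont(A cubic sample size is sufficient).}
Suppose that $5p\le\tau_m\le\bar\tau$ for all $m$, and that $n\rho^2\ge1000p^2\bar\tau$. Then, for every sequence $\Omega\in\cP(p,\rho)$ and every fixed $\beta\ge1$,
\[
\bbP(\hat G\in\Mt)\to1\qquad\text{and}\qquad\pi_\beta(\Mt\mid\Y)\toP1.
\]
In particular, the Bernoulli prior with price $5p$ succeeds when $n\rho^2\ge5000p^3$.
\end{theorem}

The main result is the converse.

\begin{theorem}\label{th:lower}{\normalfont(A cubic sample size is necessary).}
For each $\beta>1$ there is a constant $c_\beta>0$ with the following property. If $n\rho^2\le c_\beta p^3$, then for every sequence of size priors there is a sequence $\Omega\in\cP(p,\rho)$ with non-decomposable graphs such that
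\begin{equation}\label{eq:fail}
\bbP(\hat G\in\Mt)\to0\qquad\text{and}\qquad\pi_\beta(\Mt\mid\Y)\toP0.
\end{equation}
\end{theorem}

Taking $\beta=2$ gives an absolute constant for the statement about the mode. In the parametrization of \cite{niu}, we can also identify the successful priors, apart from boundary cases.

\begin{corollary}\label{cor:exp}{\normalfont(Exact exponents for the posterior mode).}
Let $p\asymp n^\alpha$ and $\rho\asymp n^{-\lambda}$, where $0<\alpha<1$ and $\lambda\ge0$. Use the Bernoulli prior with $q\asymp e^{-C_qn^\gamma}$, where $C_q,\gamma>0$.
\begin{enumerate}
\item If $\alpha<\gamma<1-2\alpha-2\lambda$, then $\bbP(\hat G\in\Mt)\to1$ uniformly over $\cP(p,\rho)$.
\item If $\gamma<\alpha$ or $\gamma>1-2\alpha-2\lambda$, then $\bbP(\hat G\in\Mt)\to0$ along some sequence in $\cP(p,\rho)$ with non-decomposable graphs.
\end{enumerate}
\end{corollary}

The interval in part (1) is nonempty exactly when \eqref{eq:npm} holds.

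\subsection{A consistent posterior with an inconsistent mode}
When $G_t$ is decomposable, consistency of the posterior implies consistency of its mode. Under misspecification this implication is false.

\begin{theorem}\label{th:sep}{\normalfont(Separation of mass and mode).}
For each $\beta>1$ there is a constant $c'_\beta>0$ with the following property. Consider a Bernoulli prior whose price satisfies $4\log p\le\tau\le c'_\beta p$, and suppose that $n\ge25000p^2\tau$. Then there is a sequence $\Omega\in\cP(p,1/5)$ with non-decomposable graphs for which \eqref{eq:fail} holds, and yet
\[
\pi(\Mt\mid\Y)\toP1.
\]
\end{theorem}

In the notation of Corollary \ref{cor:exp}, this applies whenever $0<\gamma<\min\{\alpha,1-2\alpha\}$. In the example, posterior mass is shared among factorially many minimal triangulations. A small fraction of them can be greatly improved by one dispensable edge. The improved graphs have negligible total mass, but each is more probable than any minimal triangulation.

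\begin{remark}{\normalfont(Other scores).}
The proofs use the prior only through \eqref{eq:local} and \eqref{eq:kappa}--\eqref{eq:LK}. A different deterministic $g$ merely shifts the prices. The choice $\kappa\equiv0$ is also allowed. The results therefore apply to maximum likelihood over all decomposable graphs with any deterministic penalty on the number of edges, including BIC and extended BIC.
\end{remark}

\section{Discussion}\label{sec:disc}

Over $\cP(p,\rho)$, misspecification multiplies the sample size needed by the posterior mode by a factor of order $p/\log p$. This cost belongs to the procedure. Indeed, by Lemma \ref{lem:one} below, thresholding the statistics $\Lambda(x,y\mid V\setminus\{x,y\})$ at $12\log p$ recovers $G_t$ when $n\ge2p$ and $n\rho^2\ge C\log p$. This is a testing approach of the kind studied in \cite{drton}, and its output can then be minimally triangulated.

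The lower bound is a worst-case statement. Its main example has strong partial correlations, but its covariance matrix is extremely ill-conditioned. We make no claim for classes with bounded eigenvalues. The example also has of the order of $p^2$ edges. Since isolated vertices can be appended without changing any comparison in the proof, we also obtain the necessary condition $n\rho^2\succsim s^{3/2}$ for true graphs with at most $s$ edges, where $s\le p^2$ and $s\to\infty$. We do not claim that this condition is sharp when $s=o(p^2)$.

Two questions are not answered here. The first is whether a prior that distinguishes between graphs of equal size can do better by breaking the ties that we exploit. The second is the threshold for the ordinary posterior mass under misspecification. Theorem \ref{th:sep} shows that our construction cannot give a cubic lower bound for it. On the other hand, the proof in \cite{niu} bounds the mass outside $\Mt$ by a vanishing multiple of the mass of a single minimal triangulation. Such a bound forces the mode into $\Mt$. By Theorem \ref{th:lower}, it cannot hold uniformly over $\cP(p,\rho)$ below the cubic threshold, for any size prior.

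\appendix

\bigskip
Appendix \ref{app:lr} collects bounds on likelihood ratios, and Appendix \ref{app:upper} proves the positive results. Appendix \ref{app:easy} treats very low and very high prices. The main construction, for intermediate prices, is in Appendix \ref{app:main}. Appendix \ref{app:final} completes the proofs.

\section{Some results on likelihood ratios}\label{app:lr}

The two distributional identities in this section are classical. The second is due to Porteous \cite{porteous} and was applied to graph selection in \cite{foygel}.

\begin{lemma}\label{lem:one}{\normalfont(One edge).}
Let $r$ be the population partial correlation of $x$ and $y$ given $S$. Put $\theta=r/\sqrt{1-r^2}$ and $\nu=n-|S|$. Then
\begin{equation}\label{eq:rep}
\Lambda(x,y\mid S)\stackrel{d}{=}\frac n2\log\Big\{1+\frac{(Z+\theta\chi_\nu)^2}{\chi^2_{\nu-1}}\Big\},
\end{equation}
where $Z\sim\mathrm N(0,1)$, $\chi_\nu$ and $\chi_{\nu-1}$ are independent. Moreover:
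\begin{enumerate}
\item if $r=0$ and $0\le t<1-p/n$, then $\bbE e^{t\Lambda}\le(1-t-p/n)^{-1/2}$, and in particular $\bbE e^{\Lambda/4}\le2$;
\item if $|r|\ge\rho$, then $\bbP(\Lambda<n\rho^2/128)\le4e^{-cn\rho^2}$ for an absolute constant $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Y_S$. In an orthonormal basis of the orthogonal complement of its span, the two residuals form $\nu$ independent bivariate normal pairs with correlation $r$. Splitting one residual into components parallel and orthogonal to the other gives \eqref{eq:rep}.

If $r=0$, then $e^{-2\Lambda/n}\sim\mathrm{Beta}(\frac{\nu-1}2,\frac12)$. By \eqref{eq:watson} and $\nu\ge n-p+2$,
\[
\bbE e^{t\Lambda}=e^{\varphi(\nu-1)-\varphi(\nu-1-tn)}\le\Big(\frac{n}{n-p-tn}\Big)^{1/2}.
\]

For (2), note that $n/2\le\nu\le n$. Outside an event of probability at most $4e^{-cn\rho^2}$, we have $\chi_\nu^2\ge n/4$, $\chi^2_{\nu-1}\le2n$ and $|Z|\le\rho\sqrt n/4$. Then $\Lambda\ge\frac n2\log(1+\rho^2/32)\ge n\rho^2/128$.
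\end{proof}

\begin{lemma}\label{lem:many}{\normalfont(Several false edges).}
Let $G\subset G'$ be triangulations of $G_t$, with $j=|G'|-|G|$. For $0\le t<1-p/n$,
\[
\bbE e^{t\{L(G')-L(G)\}}\le(1-t-p/n)^{-j/2}.
\]
In particular, $\bbP\{L(G')-L(G)>y\}\le2^je^{-y/4}$.
\end{lemma}

\begin{proof}
Take a one-edge chain $G=G^0\subset\dots\subset G^j=G'$ of decomposable graphs. The increment $L(G^{i+1})-L(G^i)$ has the null law \eqref{eq:rep} under every distribution in the Gaussian model of $G^i$. By Basu's theorem, it is independent of the complete sufficient statistic of that model. This statistic consists of the entries of $\Y^T\Y$ on the diagonal and on the edges of $G^i$, so it determines all earlier increments. The increments are therefore independent, and Lemma \ref{lem:one}(1) applies to each.
\end{proof}

Let $\mathcal E$ be the event that $\Lambda(x,y\mid S)\le4p$ for all null triples. By Lemma \ref{lem:one}(1),
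\begin{equation}\label{eq:E}
\bbP(\mathcal E^c)\le p^22^p\cdot2e^{-p}\to0.
\end{equation}

\section{Proofs of the sufficient conditions}\label{app:upper}

\begin{lemma}\label{lem:under}{\normalfont(Graphs that miss a true edge).}
Suppose that $0\le\tau_m\le\bar\tau$ for all $m$, that $\bar\tau\ge\log p$, and that $n\rho^2\ge1000p^2\bar\tau$. For any sequence $\Omega\in\cP(p,\rho)$ and any nonrandom $H\in\Mt$,
\[
\sum_{G\not\supset G_t}\frac{\pi(G\mid\Y)}{\pi(H\mid\Y)}\toP0.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:many}, $L(G_c)-L(H)\le2p^2$ with high probability. By Lemma \ref{lem:one}(2), with high probability $\Lambda(x,y\mid V\setminus\{x,y\})\ge n\rho^2/128$ for every true edge $xy$. If $G$ misses such an edge, then
\[
L(G)\le L(G_c-xy)\le L(H)+2p^2-n\rho^2/128.
\]
The total penalty in \eqref{eq:score} is nonnegative for $G$, and by \eqref{eq:kappa} it is at most $p^2\bar\tau$ for $H$. There are fewer than $e^{p^2}$ graphs. The sum is therefore at most $\exp(4p^2\bar\tau-n\rho^2/128)$, which tends to zero.
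\end{proof}

\subsection{Proof of Theorem \ref{th:well}(1)}
At most $(p^2/2)^j$ graphs are obtained by adding $j$ edges to $G_t$. By Lemma \ref{lem:many}, outside an event of probability at most $\sum_{j\ge1}p^{-2j}$, every such decomposable graph $G$ satisfies $L(G)-L(G_t)\le16j\log p$. Its posterior ratio against $G_t$ is then at most $p^{-4j}$. These ratios sum to $o(1)$, and Lemma \ref{lem:under} covers the remaining graphs. \qed

\subsection{Proof of Theorem \ref{th:upper}}
On $\mathcal E$, a one-edge step from a triangulation to a larger triangulation multiplies the posterior probability by at most $e^{-p}$. So, simultaneously for all $H\in\Mt$,
\[
\sum_{G\supsetneq H}\Big\{\frac{\pi(G\mid\Y)}{\pi(H\mid\Y)}\Big\}^\beta\le\sum_{j\ge1}(p^2e^{-p})^j\to0.
\]
Every triangulation contains a minimal one. Hence the non-minimal triangulations have vanishing $\pi_\beta$-mass, and none of them is a mode. By Lemma \ref{lem:under}, the same holds with high probability for the graphs that miss a true edge. \qed

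\section{Very low and very high prices}\label{app:easy}

We use two building blocks. Suppose that a graph is the union of complete graphs on the sets $C\in\mathcal C$, and that each vertex lies in at most three of these sets. Then
\begin{equation}\label{eq:cover}
I+\sum_{C\in\mathcal C}\one_C\one_C^T
\end{equation}
is a precision matrix with exactly this graph. Its nonzero partial correlations have modulus in $[1/4,3/4]$.

A \emph{filler} with $m$ edges is defined by writing $m=\binom j2+i$ with $0\le i<j$. It consists of a complete graph on $j$ vertices, and one more vertex joined to $i$ of them. It is decomposable, and it has at most $p/5+2$ vertices when $m\le p^2/50$.

A \emph{square} is a four-cycle, either without a chord or with one chord. It has at most two minimal triangulations, each with five edges. Choosing between the two versions lets us make $G_t$ non-decomposable or decomposable.

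Both blocks receive precision matrices of the form \eqref{eq:cover}. In all examples, different components are independent and unused vertices are isolated.

\begin{proposition}\label{prop:low}{\normalfont(One very low price).}
Suppose that $\tau_m\le\frac14\log p$ for some $m$ with $5\le m\le p^2/50$. Then there is a sequence $\Omega\in\cP(p,1/5)$ satisfying \eqref{eq:fail} for every $\beta\ge1$. Its graphs can be chosen decomposable or non-decomposable.
\end{proposition}

\begin{proof}
Let $G_t$ consist of a square, a filler with $m-5$ edges, and isolated vertices. Every member of $\Mt$ has $m$ edges, and $|\Mt|\le2$.

Take $\lfloor p/4\rfloor$ disjoint pairs of isolated vertices. Their squared sample correlations are independent copies of $Z^2/(Z^2+\chi^2_{n-1})$. With high probability all denominators are at most $2n$. Also, $\bbP(Z^2\ge\frac43\log p)=p^{-2/3+o(1)}$, so with high probability some numerator is at least $\frac43\log p$. For that pair, $\Lambda\ge n\hat\rho^2/2\ge\frac13\log p$.

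By \eqref{eq:local}, joining this pair multiplies the posterior probability of any member of $\Mt$ by at least $p^{1/12}$. The resulting graph is not minimal, and \eqref{eq:fail} follows.
\end{proof}

Put
\[
a=\lfloor p/20\rfloor,\qquad m_1=a(a-1)+5,\qquad m_2=m_1+a^2.
\]
For large $p$, we have $\min\{a^2,m_1\}\ge p^2/500$ and $m_2\le p^2/150$.

\begin{proposition}\label{prop:high}{\normalfont(Many high prices).}
Suppose that $\tau_m\ge\tau_*$ for $m_1\le m<m_2$, where $\tau_*\to\infty$ and $n\rho^2\le p^2\tau_*/6000$. Then there is a sequence $\Omega\in\cP(p,\rho)$ satisfying \eqref{eq:fail} for every $\beta\ge1$. Its graphs can be chosen decomposable or non-decomposable.
\end{proposition}

\begin{proof}
Take disjoint sets $V_1$ and $V_2$, each carrying $a-1$ independent standard normal variables. For $i=1,2$, add a vertex $t_i$ carrying the sum of the variables in $V_i$ plus a noise term. The two noise terms are independent of $V_1\cup V_2$ and have precision matrix
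$\left(\begin{smallmatrix}1&2\rho\\2\rho&1\end{smallmatrix}\right)$.

The graph on these $2a$ vertices is complete. Within each side $V_i\cup\{t_i\}$, the partial correlations have modulus $1/2$ or $1/\sqrt2$. Across the sides they have modulus $\rho$, $\sqrt2\rho$ or $2\rho$. Add a square and isolated vertices. Then $|\Mt|\le2$, and each $H\in\Mt$ has $m_2$ edges.

Obtain $H'$ from $H$ by deleting the $a^2$ edges across the sides, in the following order. Delete $t_1t_2$ first. Then delete the edges from $t_1$ to $V_2$, and those from $t_2$ to $V_1$. Finally delete the edges between $V_1$ and $V_2$ along a decomposable chain. All intermediate graphs are decomposable, and every step after the first involves a null triple.

By Lemma \ref{lem:one}(1) and Jensen's inequality, each null step costs at most $4\log2$ in expected log-likelihood. In the first step $\theta^2=4\rho^2/(1-4\rho^2)\le5\rho^2$. By \eqref{eq:rep}, its cost is at most
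\[
n\,\frac{Z^2+5\rho^2\chi_\nu^2}{\chi^2_{\nu-1}}=O_{\bbP}(1)+5n\rho^2\{1+o_{\bbP}(1)\}.
\]
Since $K(H')\le K(H)$, with high probability
\[
\log\frac{\pi(H'\mid\Y)}{\pi(H\mid\Y)}\ge a^2\tau_*-6n\rho^2-O_{\bbP}(p^2)\ge\frac{p^2\tau_*}{1000}-O_{\bbP}(p^2).
\]
The right side tends to infinity in probability, and $H'\notin\Mt$.
\end{proof}

\section{Intermediate prices and tied triangulations}\label{app:main}

\begin{proposition}\label{prop:main}{\normalfont(One false edge can pay a linear price).}
For each $\beta>1$ there is a constant $R=R(\beta)$ with the following property. Suppose that $m$ and $\tau=\tau_m$ satisfy
\begin{equation}\label{eq:regular}
\tau\to\infty,\qquad (R\tau)^2\le m\le\frac{p^2}{50},\qquad
\tau_j\ge\frac\tau2\quad\text{for } m\le j\le m+(R\tau)^2.
\end{equation}
Then there is a sequence $\Omega\in\cP(p,1/5)$ with non-decomposable graphs that satisfies \eqref{eq:fail}.
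\end{proposition}

The proof occupies this section. Put
\[
\mu=1-\beta^{-1/2},\qquad\eta=\frac{\mu^2}{10\beta}.
\]
Fix an integer $D\ge2$ so large that
\begin{equation}\label{eq:D}
\big(1+2\sqrt{D2^{-D}}\big)^2\le\sqrt\beta,\qquad\frac{\eta D}4\ge40+\log(4D+6).
\end{equation}
Define
\[
R=\frac{16\cdot2^D}{\eta},\qquad k=\Big\lceil\frac{\tau}{\eta D}\Big\rceil,\qquad d=2^Dk,\qquad h=D(2k-1).
\]
Then $k\to\infty$, and for large $n$,
\begin{equation}\label{eq:sizes}
\tfrac12\eta Dk\le\tau\le\eta Dk,\qquad Dk\le h\le d,\qquad 8Dd\le R\tau\le p/7.
\end{equation}

\subsection{The true graph}
Let $U=\{1,\dots,k\}\times\{-1,1\}^D$, a set of $d$ vertices. Let $X$ be a set of $h$ further vertices, one of which is called $x$. For each $u\in U$, take a new set $Q_u$ of $2D$ vertices and one more new vertex $z_u$. Write
\[
Q=\bigcup_{u\in U}Q_u,\qquad A=U\cup X,\qquad B=Q\cup\{z_u:u\in U\}.
\]
The \emph{core} $F$ is the union of the complete graphs on the following $d+3$ sets:
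\begin{equation}\label{eq:sets}
A,\qquad B,\qquad X\cup Q,\qquad \{u,z_u\}\cup Q_u\quad(u\in U).
\end{equation}
It has at most $(2D+3)d$ vertices, and each vertex lies in two or three of these sets. It is not decomposable, because $u,z_u,z_{u'},u'$ is a chordless cycle for $u\ne u'$.

For each set $C$ in \eqref{eq:sets}, and for each singleton $C\subset A\cup B$, add an \emph{auxiliary} vertex $t_C$ whose neighborhood is $C$. The graph now has at most $(4D+7)d+3\le8Dd$ vertices, so any of its triangulations has at most $(R\tau)^2\le m$ edges. Add a filler so that the smallest triangulations have exactly $m$ edges. Add isolated vertices to bring the total to $p$, which is possible by \eqref{eq:sizes}. This is $G_t$.

\begin{lemma}\label{lem:embed}{\normalfont(Forced edges).}
Let $\Theta$ be any precision matrix on $A\cup B$ under which $A$ and $B$ are independent. There are $\delta>0$ and $\Omega\in\cP(p,1/5)$ such that $\Omega$ has graph $G_t$ and its marginal distribution on $A\cup B$ has precision matrix $\delta\Theta$.
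\end{lemma}

\begin{proof}
Give the core the precision matrix $\delta\Theta$. Let the variable at $t_C$ be the sum of the variables in $C$ plus independent standard normal noise. In the joint precision matrix, the core block is $\delta\Theta$ plus the matrix \eqref{eq:cover} formed from the sets \eqref{eq:sets}. The auxiliary block is the identity. The entry at $(t_C,v)$ is $-1$ if $v\in C$ and zero otherwise.

The off-diagonal entries of $\Theta$ vanish outside $F$, so all non-edges of $G_t$ have zero entries. As $\delta\to0$, the moduli of the partial correlations converge to values in $[1/4,3/4]$ on core edges, and in $[1/2,1/\sqrt3]$ on auxiliary edges. Any sufficiently small $\delta$ will do.
\end{proof}

If $F'$ triangulates $F$, then $G_t\cup F'$ triangulates $G_t$. Conversely, any triangulation of $G_t$ induces a triangulation of $F$. So the minimal triangulations of $G_t$ are exactly the graphs $G_t\cup F'$ with $F'$ a minimal triangulation of $F$.

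In any graph $G_t\cup F'$, the endpoints of a non-edge of $F$ have no auxiliary common neighbor. Comparisons between such graphs therefore involve only the core columns of $\Y$. By scale invariance, they do not depend on $\delta$. We are thus free to choose $\Theta$ first and $\delta$ afterwards.

\subsection{Enumerating the minimal triangulations}
For a graph containing $F$ and a vertex $v\in A$, let $N(v)$ be its set of neighbors in $B$. A graph on $A\cup B$ with $A$ and $B$ complete is decomposable exactly when the sets $N(v)$ are nested \cite{yannakakis}. Indeed, two incomparable sets give a chordless four-cycle. If the sets are nested, then listing $B$ first and $A$ in decreasing order of $N(v)$ gives a perfect numbering.

Let $\bu=(u_1,\dots,u_d)$ be an ordering of $U$, and write
\[
U_i=\{u_1,\dots,u_i\},\qquad Z_{\ge i}=\{z_{u_j}:j\ge i\},\qquad Q_{\ge i}=\bigcup_{j\ge i}Q_{u_j}.
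\]
For $0\le r\le d$, let $H(\bu,r)$ be the triangulation of $G_t$ obtained by adding core edges so that
\begin{equation}\label{eq:H}
N(v)=
\begin{cases}
Q\cup Z_{\ge i},& v=u_i,\ i\le r,\\
Q\cup Z_{\ge r+1},& v\in X,\\
Q_{\ge i}\cup Z_{\ge i},& v=u_i,\ i>r.
\end{cases}
\end{equation}
We call $r$ the \emph{level}, and abbreviate $H_\bu=H(\bu,k)$.

\begin{lemma}\label{lem:enum}{\normalfont(Structure of $\Mt$).}
Every member of $\Mt$ has the form $H(\bu,r)$, and
\[
|H(\bu,r)|=m+D(r-k)^2.
\]
The $d!$ graphs $H_\bu$ are distinct members of $\Mt$.
\end{lemma}

\begin{proof}
Given a triangulation, list $A$ in decreasing order of $N(v)$. Let $\bu$ be the induced ordering of $U$. Let $r$ be the number of vertices of $U$ that precede the last vertex of $X$. Each $N(v)$ contains the $F$-neighbors in $B$ of $v$ and of all later vertices. Hence the triangulation contains $H(\bu,r)$, and equals it if it is minimal.

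To pass from level $r-1$ to level $r$, we add the $2D(r-1)$ edges between $u_r$ and $Q\setminus Q_{\ge r}$, and delete the $h$ edges between $X$ and $z_{u_r}$. The net change is $D\{2(r-k)-1\}$. Summing shows that the size exceeds its value at level $k$ by $D(r-k)^2$. So the graphs $H_\bu$ have the least size among all triangulations. That size is $m$, and these graphs are minimal. Finally, the sets $N(u)\setminus Q$ determine $\bu$.
\end{proof}

\subsection{Other levels are not preferred}

\begin{lemma}\label{lem:levels}{\normalfont(Comparison of levels).}
For any $\Omega$ with graph $G_t$, with probability at least $1-de^{-2k}$,
\[
\pi\{H(\bu,r)\mid\Y\}\le\pi(H_\bu\mid\Y)\qquad\text{for all $\bu$ and $r$.}
\]
\end{lemma}

\begin{proof}
Fix $1\le r\le d$, and put $\bar r=\max\{r,k\}$. The graph $J=H(\bu,r-1)\cup H(\bu,r)$ has nested neighborhoods. It can be reached from either level by one-edge steps that keep the neighborhoods nested. We take these steps in the order of the vertex labels.
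\begin{itemize}
\item From level $r-1$, join $u_r$ to the vertices of $Q\setminus Q_{\ge r}$. The common neighbors in a step are $U_{r-1}\cup X\cup Q_{\ge r}\cup Z_{\ge r}$ and the vertices already joined.
\item From level $r$, join $z_{u_r}$ to the vertices of $X$. The common neighbors are $U_r\cup Q\cup Z_{\ge r+1}$ and the vertices already joined.
\end{itemize}
In both cases the steps depend on $\bu$ only through the pair $(U_{r-1},u_r)$. Since $k\le d/2$, the number of such pairs is
\[
r\binom dr\le\bar r\binom d{\bar r}\le e^{\bar r}(e2^D)^{\bar r}\le e^{(D+2)\bar r}.
\]

Of the two graphs $H(\bu,r-1)$ and $H(\bu,r)$, let $H^-$ be the one whose level is nearer to $k$, and let $H^+$ be the other. The graph $J$ has at most $2D\bar r$ more edges than $H^-$. By Lemma \ref{lem:many}, the probability that $L(J)-L(H^-)>20D\bar r$ for some $\bu$ is at most
\[
e^{(D+2)\bar r}\,2^{2D\bar r}e^{-5D\bar r}\le e^{-2k}.
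\]
Since $L(H^+)\le L(J)$, with probability at least $1-de^{-2k}$ we have
\begin{equation}\label{eq:stepL}
L(H^+)-L(H^-)\le20D\bar r\qquad\text{for all $\bu$ and $r$.}
\end{equation}

Every set of common neighbors listed above has at least $d$ and fewer than $(2D+3)d$ elements. By \eqref{eq:kappa}, the corresponding values of $\kappa$ are nonnegative and differ by at most $\frac12\log(4D+6)$. The route from $H^+$ to $J$ has at most $h\le2Dk$ steps, and the route from $H^-$ to $J$ has more. Pairing the steps gives
\begin{equation}\label{eq:stepK}
K(H^-)-K(H^+)\le Dk\log(4D+6).
\end{equation}

Now move from level $k$ to a level at distance $\ell\ge1$. In each of the $\ell$ moves, $\bar r\le k+\ell\le2k\ell$. By \eqref{eq:stepL}, \eqref{eq:stepK}, \eqref{eq:D} and \eqref{eq:sizes}, the total increase in $L-K$ is at most
\[
D\ell^2k\{40+\log(4D+6)\}\le D\ell^2\,\frac{\eta Dk}4\le D\ell^2\,\frac\tau2.
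\]
The size increases from $m$ to $m+D\ell^2$, and $D\ell^2\le Dd^2\le(R\tau)^2$. By \eqref{eq:regular}, the sum of the prices increases by at least $D\ell^2\tau/2$. The lemma follows from \eqref{eq:score}.
\end{proof}

\subsection{A distribution that creates the ties}
Let $G_\bu$ be $H_\bu$ with the additional edge $xz_{u_k}$. In $G_\bu$ we have $N(x)=N(u_k)$, so the neighborhoods are still nested. The $d!$ graphs $G_\bu$ are thus distinct non-minimal triangulations. The log-likelihood gain of the added edge is
\[
\Lambda_\bu=\Lambda\big(x,z_{u_k}\mid U_k\cup Q\cup Z_{\ge k+1}\big).
\]
Call $\bu$ \emph{transversal} if $U_k=\{(1,s_1),\dots,(k,s_k)\}$ for some $s_1,\dots,s_k\in\{-1,1\}^D$. In that case write $s(\bu)=(s_1,\dots,s_k)\in\{-1,1\}^{Dk}$.

The next lemma is the key step. We generate the core from latent variables on widely separated scales, so that the span of a set of columns on one side is almost determined by the size of the set. We make one exception, by giving $Dk$ latent variables a common scale. The graphs $H_\bu$ do not detect this exception, because they treat all of $X$ as one block. The edge $xz_{u_k}$ splits that block and does detect it.

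\begin{lemma}\label{lem:ties}{\normalfont(Ties and a steerable edge).}
The matrix $\Theta$ can be chosen so that the following holds. The data can be constructed jointly with an $n\times Dk$ standard Gaussian matrix $\Xi_*$ and a vector $\xi\sim\mathrm N(0,I_{Dk})$ such that, with probability at least $1-1/k$,
\begin{align}
\big|\log\pi(H_\bu\mid\Y)-\log\pi(H_{\bu'}\mid\Y)\big|&\le1&&\text{for all $\bu,\bu'$},\label{eq:ties}\\
\Lambda_\bu&\ge\frac{n\{\xi^Ts(\bu)\}^2}{2Dk\|\Xi_*\|^2}-1&&\text{for all transversal $\bu$}.\label{eq:steer}
\end{align}
\end{lemma}

\begin{proof}
Throughout this proof $n$, $p$ and $k$ are fixed. By scale invariance we may work with $\delta=1$.

\smallskip
\noindent\textbf{Step 1: The distribution.}
Let $\Xi$ and $\Xi'$ be independent standard Gaussian matrices of sizes $n\times|A|$ and $n\times|B|$. Let $M$ and $M'$ be square matrices with rows indexed by $A$ and $B$, all of whose minors are nonzero. Such matrices are dense among all square matrices. For $\epsilon>0$, set
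\[
\Y_A=\Xi\,\mathrm{diag}(\epsilon^{e_1},\dots,\epsilon^{e_{|A|}})M^T,\qquad
\Y_B=\Xi'\,\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^{|B|})M'^T,
\]
where $e_j=k+1$ for $k<j\le k+Dk$, and $e_j=j$ otherwise. This defines a nonsingular Gaussian distribution under which $A$ and $B$ are independent. The subscript $\le i$ will denote the first $i$ columns of a matrix, and the subscript $*$ will denote columns $k+1,\dots,k+Dk$.

\smallskip
\noindent\textbf{Step 2: Limits of spans.}
Let $P\subset A$ have $i$ elements, where $i\le k$ or $i\ge k+Dk$. Then $e_j\ge e_l+1$ whenever $l\le i<j$. Consequently,
\begin{equation}\label{eq:span}
\Y_P\,(M_{P,\le i}^T)^{-1}\,\mathrm{diag}(\epsilon^{-e_1},\dots,\epsilon^{-e_i})=\Xi_{\le i}+O(\epsilon).
\end{equation}
So, as $\epsilon\to0$, the span of $\Y_P$ has a basis converging to $\Xi_{\le i}$. In the same way, for every $P'\subset B$, the span of $\Y_{P'}$ has a basis converging to $\Xi'_{\le|P'|}$.

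For $P\subset A$ and $P'\subset B$, define
\[
\mathcal I(P,P')=-\frac n2\log\frac{\det(\Y_{P\cup P'}^T\Y_{P\cup P'})}{\det(\Y_P^T\Y_P)\det(\Y_{P'}^T\Y_{P'})},
\]
with empty determinants equal to one. This quantity is unchanged by a change of basis in either span. The columns of $(\Xi,\Xi')$ are almost surely linearly independent. Hence, if $|P|\le k$ or $|P|\ge k+Dk$, then $\mathcal I(P,P')$ converges almost surely to a finite limit that depends on $P$ and $P'$ only through their sizes.

\smallskip
\noindent\textbf{Step 3: The ties.}
In $H_\bu$, number $B$ first, then $u_1,\dots,u_k$, then $X$, then $u_{k+1},\dots,u_d$. Finish with the non-core vertices, in a perfect order that does not depend on $\bu$. This is a perfect numbering. The sizes of its parent sets do not depend on $\bu$, so neither does $K(H_\bu)$.

Let $v_1,v_2,\dots$ be the vertices of $A$ in this order, and let $A_i=\{v_1,\dots,v_i\}$. Writing residual sums of squares as ratios of Gram determinants in \eqref{eq:LK} gives
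\[
L(H_\bu)=L_0+\sum_{i=1}^{|A|}\big\{\mathcal I(A_i,N(v_i))-\mathcal I(A_{i-1},N(v_i))\big\},
\]
where $L_0$ does not depend on $\bu$. All vertices of $X$ have the same neighborhood $N(x)$. Their terms therefore telescope to
\[
\mathcal I(U_k\cup X,N(x))-\mathcal I(U_k,N(x)).
\]
After this cancellation, every subset of $A$ in the sum has size at most $k$ or at least $k+h\ge k+Dk$. All the set sizes are independent of $\bu$. By Step 2, $L(H_\bu)-L(H_{\bu'})\to0$ almost surely. Both graphs have $m$ edges, so the left side of \eqref{eq:ties} also tends to zero.

\smallskip
\noindent\textbf{Step 4: The added edge.}
Put $P=U_k$, and define column vectors $c$ and $v$ by
\[
c^T=M_{x,\le k}\,M_{P,\le k}^{-1},\qquad v^T=M_{x,*}-c^TM_{P,*}.
\]
The first $k$ latent columns cancel in $\Y_x-\Y_Pc$. Hence
\[
\epsilon^{-(k+1)}(\Y_x-\Y_Pc)\to\Xi_*v.
\]
Here $v\neq0$, because the minors of $M$ are nonzero.

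Let $j=|Q|+d-k$, the size of $Q\cup Z_{\ge k+1}$. By the last display and Step 2, the squared sample partial correlation in $\Lambda_\bu$ converges to that between $\Xi_*v$ and column $j+1$ of $\Xi'$, given $(\Xi_{\le k},\Xi'_{\le j})$.

Let $\zeta$ be the residual of that column of $\Xi'$ on $(\Xi_{\le k},\Xi'_{\le j})$, normalized to unit length. It does not depend on $\bu$ or $M$, and it is independent of $\Xi_*$. Thus $\xi=\Xi_*^T\zeta$ is standard normal. The residual of $\Xi_*v$ has inner product $\xi^Tv$ with $\zeta$, and has length at most $\|\Xi_*\|\|v\|$. Using $-\log(1-y)\ge y$, we get
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\Lambda_\bu\ge\frac{n(\xi^Tv)^2}{2\|\Xi_*\|^2\|v\|^2}.
\end{equation}

\smallskip
\noindent\textbf{Step 5: Choice of $M$ and $\epsilon$.}
Divide the columns marked $*$ into $k$ blocks of length $D$, and define a matrix $M^0$ as follows. Row $(i,s)\in U$ has a one in column $i$ and the vector $-s$ in block $i$. Row $x$ has ones in the first $k$ columns. All other entries are zero.

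If $\bu$ is transversal, then $M^0_{U_k,\le k}$ is a permutation matrix. The formulas of Step 4, applied to $M^0$, give $c=(1,\dots,1)^T$ and $v=s(\bu)$. Hence $v\to s(\bu)$ as $M\to M^0$, and $\|s(\bu)\|^2=Dk$.

There are finitely many orderings. We can therefore choose $M$, with nonzero minors, so close to $M^0$ that the following holds with probability at least $1-1/(2k)$: for all transversal $\bu$, the right side of \eqref{eq:limit} is within $1/2$ of its value at $v=s(\bu)$. Then choose $\epsilon$ so small that, with probability at least $1-1/(2k)$, the differences in Step 3 and the gains $\Lambda_\bu$ are all within $1/2$ of their limits. Both assertions follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
Take $\Theta$ from Lemma \ref{lem:ties} and $\Omega$ from Lemma \ref{lem:embed}. The Gaussian operator norm bound \cite[Theorem II.13]{davidson} gives $\|\Xi_*\|\le\sqrt n+2\sqrt{Dk}$ with probability at least $1-e^{-Dk/2}$. Since $n\ge d$, we have $Dk/n\le D2^{-D}$. So \eqref{eq:D} gives $\|\Xi_*\|^2\le n\sqrt\beta$ on this event. By \eqref{eq:steer} and completing the square, with high probability every transversal $\bu$ satisfies
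\[
\beta\Lambda_\bu+\beta\ge\frac{\sqrt\beta\,\{\xi^Ts(\bu)\}^2}{2Dk}\ge\sqrt\mu\,\xi^Ts(\bu)-\frac{Dk\mu}{2\sqrt\beta}.
\]

We now average over orderings, as in the usual low-temperature calculation for the Curie--Weiss model. A uniformly chosen ordering is transversal with probability $2^{Dk}/\binom dk\ge e^{-k}$. Given this, $s(\bu)$ is uniform on $\{-1,1\}^{Dk}$. Therefore
\[
\frac1{d!}\sum_\bu e^{\beta\Lambda_\bu}\ge\exp\Big[-k-\beta+\sum_{i=1}^{Dk}\Big\{\log\cosh(\sqrt\mu\,\xi_i)-\frac{\mu}{2\sqrt\beta}\Big\}\Big].
\]
Since $\log\cosh y\ge y^2/2-y^4/12$, each summand has mean at least
\[
\frac\mu2-\frac{\mu^2}4-\frac{\mu(1-\mu)}2=\frac{\mu^2}4.
\]
By the law of large numbers, the sum is at least $\mu^2Dk/5=2\beta\eta Dk$ with high probability.

The edge $xz_{u_k}$ has price $\tau\le\eta Dk$. Its term $\kappa$ is $O(\log k)$ by \eqref{eq:kappa}. Also, $\eta D\ge160$ by \eqref{eq:D}. Hence \eqref{eq:local} gives, with high probability,
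\begin{equation}\label{eq:gain}
\frac1{d!}\sum_\bu\Big\{\frac{\pi(G_\bu\mid\Y)}{\pi(H_\bu\mid\Y)}\Big\}^\beta\ge\exp\{\beta\eta Dk-k-O(\log k)\}\ge e^k.
\end{equation}

Let $\pi_*=\max_\bu\pi(H_\bu\mid\Y)$. By Lemmas \ref{lem:enum} and \ref{lem:levels}, $\Mt$ has at most $(d+1)\,d!$ members, and with high probability each has posterior probability at most $\pi_*$. By \eqref{eq:ties} and \eqref{eq:gain},
\[
\sum_\bu\pi(G_\bu\mid\Y)^\beta\ge d!\,e^{k-\beta}\pi_*^\beta.
\]
It follows that $\pi_\beta(\Mt\mid\Y)\le(d+1)e^{\beta-k}\to0$. It also follows that some $G_\bu$ has posterior probability at least $e^{k/\beta-1}\pi_*>\pi_*$. So no member of $\Mt$ is a mode. \qed

\section{Proofs of the lower bounds and the separation}\label{app:final}

In the first two proofs, the case that applies may change with $n$. We then apply the corresponding propositions along the resulting subsequences.

\subsection{Proof of Theorem \ref{th:well}(2)}
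Take $c=1/24000$. If $\tau_m\le\frac14\log p$ for some $m_1\le m<m_2$, apply Proposition \ref{prop:low}. Otherwise apply Proposition \ref{prop:high} with $\tau_*=\frac14\log p$. In both cases choose the decomposable version. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Let $R=R(\beta)$, $\tau_*=p/(25R)$ and $c_\beta=1/(150000R)$. If $\tau_m\ge\tau_*$ for all $m_1\le m<m_2$, then Proposition \ref{prop:high} applies.

Otherwise, start from some $m\in[m_1,m_2)$ with $\tau_m<\tau_*$, and repeat the following step. If $\tau_m\le\frac14\log p$, stop. If not, look for $j\in[m,m+(R\tau_m)^2]$ with $\tau_j<\tau_m/2$. If there is one, replace $m$ by $j$; if there is none, stop.

The price is at least halved at every move, so the procedure ends. The total increase in $m$ is at most $\frac43(R\tau_*)^2=\frac43p^2/625$. The final $m$ therefore satisfies $p^2/500\le m\le p^2/50$.

If the final price is at most $\frac14\log p$, apply Proposition \ref{prop:low}. Otherwise $\frac14\log p<\tau_m<\tau_*$, so $(R\tau_m)^2\le p^2/625\le m$. The stopping rule gives the last condition in \eqref{eq:regular}, and Proposition \ref{prop:main} applies.

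In every case the graph can be taken non-decomposable, and $\cP(p,1/5)\subset\cP(p,\rho)$. \qed

\subsection{Proof of Corollary \ref{cor:exp}}
The price is constant and $\tau\asymp n^\gamma$. Part (1) follows from Theorem \ref{th:upper}, since convergence along every sequence in $\cP(p,\rho)$ is uniform convergence. If $\gamma<\alpha$, apply Proposition \ref{prop:main} with $\beta=2$ and $m=\lfloor p^2/50\rfloor$. If $\gamma>1-2\alpha-2\lambda$, apply Proposition \ref{prop:high} with $\tau_*=\tau$. \qed

\subsection{Proof of Theorem \ref{th:sep}}
Take $c'_\beta=1/(25R)$ and $m=\lfloor p^2/50\rfloor$. Let $\Omega$ be the matrix constructed in Appendix \ref{app:main}, so that \eqref{eq:fail} holds. By Lemma \ref{lem:under} with $\rho=1/5$, the graphs that miss a true edge have vanishing posterior mass. It remains to bound the mass of the non-minimal triangulations.

For each $(\bu,r)$, define
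\[
W(\bu,r)=\sum_{G\supsetneq H(\bu,r)}\frac{\pi(G\mid\Y)}{\pi\{H(\bu,r)\mid\Y\}}.
\]
Suppose that a graph $G$ in this sum has $j$ more edges than $H(\bu,r)$, and let $\Delta=L(G)-L(H(\bu,r))$. On the event $\mathcal E$ of \eqref{eq:E}, we have $\Delta\le4pj$. Since $n\ge p^2$, Lemma \ref{lem:many} with $t=1-2/p$ gives
\[
\bbE\big(e^\Delta;\mathcal E\big)\le e^{8j}\,\bbE e^{t\Delta}\le(e^8\sqrt p)^j.
\]
As $\tau\ge4\log p$, we obtain, uniformly in $(\bu,r)$,
\[
\bbE\{W(\bu,r);\mathcal E\}\le\sum_{j\ge1}\big(e^8p^{5/2}e^{-\tau}\big)^j=O(p^{-3/2}).
\]

By \eqref{eq:ties}, with high probability the $d!$ distinct graphs $H_\bu$ each have posterior probability at least $\pi_*/e$. Hence $\pi_*\le e/d!$. Every non-minimal triangulation strictly contains some $H(\bu,r)$. By Lemma \ref{lem:levels}, their total posterior mass is with high probability at most
\[
\frac e{d!}\sum_{\bu}\sum_{r=0}^dW(\bu,r).
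\]
The expectation of this quantity on $\mathcal E$ is $O\{(d+1)p^{-3/2}\}=O(p^{-1/2})$. Markov's inequality and \eqref{eq:E} complete the proof. \qed

\begin{thebibliography}{99}

\bibitem{cao}
\textsc{Cao, X., Khare, K. \& Ghosh, M.} (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. \textit{Ann. Statist.} \textbf{47}, 319--348.

\bibitem{carvalho}
\textsc{Carvalho, C. M. \& Scott, J. G.} (2009). Objective Bayesian model selection in Gaussian graphical models. \textit{Biometrika} \textbf{96}, 497--512.

\bibitem{davidson}
\textsc{Davidson, K. R. \& Szarek, S. J.} (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland.

\bibitem{dawid}
\textsc{Dawid, A. P. \& Lauritzen, S. L.} (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \textit{Ann. Statist.} \textbf{21}, 1272--1317.

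\bibitem{drton}
\textsc{Drton, M. \& Perlman, M. D.} (2007). Multiple testing and error control in Gaussian graphical model selection. \textit{Statist. Sci.} \textbf{22}, 430--449.

\bibitem{fitch}
\textsc{Fitch, A. M., Jones, M. B. \& Massam, H.} (2014). The performance of covariance selection methods that consider decomposable models only. \textit{Bayesian Anal.} \textbf{9}, 659--684.

\bibitem{foygel}
\textsc{Foygel, R. \& Drton, M.} (2010). Extended Bayesian information criteria for Gaussian graphical models. In \textit{Advances in Neural Information Processing Systems} \textbf{23}. arXiv:1011.6640.

\bibitem{jog}
\textsc{Jog, V. \& Loh, P.-L.} (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

\bibitem{jones}
\textsc{Jones, B., Carvalho, C., Dobra, A., Hans, C., Carter, C. \& West, M.} (2005). Experiments in stochastic computation for high-dimensional graphical models. \textit{Statist. Sci.} \textbf{20}, 388--400.

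\bibitem{lauritzen}
\textsc{Lauritzen, S. L.} (1996). \textit{Graphical Models}. Clarendon Press.

\bibitem{leecao}
\textsc{Lee, K. \& Cao, X.} (2021). Bayesian inference for high-dimensional decomposable graphs. \textit{Electron. J. Statist.} \textbf{15}. arXiv:2004.08102.

\bibitem{niu}
\textsc{Niu, Y., Pati, D. \& Mallick, B. K.} (2021). Bayesian graph selection consistency under model misspecification. \textit{Bernoulli} \textbf{27}, 637--672. Statements and numbering are cited from arXiv:1901.04134.

\bibitem{porteous}
\textsc{Porteous, B. T.} (1989). Stochastic inequalities relating a class of log-likelihood ratio statistics to their asymptotic $\chi^2$ distribution. \textit{Ann. Statist.} \textbf{17}, 1723--1734.

\bibitem{watson}
\textsc{Watson, G. N.} (1959). A note on gamma functions. \textit{Edinburgh Math. Notes} \textbf{42}, 7--9.

\bibitem{yannakakis}
\textsc{Yannakakis, M.} (1981). Computing the minimum fill-in is NP-complete. \textit{SIAM J. Algebraic Discrete Methods} \textbf{2}, 77--79.

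\end{thebibliography}

\end{document}
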